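# An Elementary Convergence Proof for Bounded Adaptive HMM State Level Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ford and Moore proposed three recursive prediction error (RPE) schemes with diagonal gain for learning the levels of a Markov chain observed in Gaussian noise. This paper gives a short, self-contained proof of their convergence theorem. For an irreducible aperiodic chain, the estimates converge to the stationary set of the limiting cost almost surely on the event that they stay bounded. Filter stability and excitation are proved rather than assumed. At a nondegenerate minimum, the error is of order $k^{-1/2}$ in probability if the eigenvalues of the gain-scaled Hessian exceed $1/2$.

The proof uses no ordinary differential equation (ODE), no Poisson equation and no ergodic theory for the filter. Two counterexamples show that the theorem becomes false if either boundedness or the eigenvalue condition is removed.

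**Index Terms—** Convergence, filter stability, hidden Markov model, recursive prediction error.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $A,\ \pi$ | Transition matrix, invariant law. |
| $\theta_\circ,\ \theta_k$ | True levels, their estimate. |
| $p_k,\ q_k$ | Predicted and filtered state probabilities. |
| $\ell_{k,r}$ | Loss at time $k$ computed from the last $r$ observations. |
| $g_k,\ P_k$ | On-line gradient, diagonal gain. |
| $V,\ D$ | Limiting cost, its stationary set. |
| $x^{(l)},\ x',\ \mathbf 1$ | Entry $l$ of $x$, transpose, vector of ones. |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert_\alpha$ | Euclidean or operator norm, $L^\alpha$ norm. |

## I. INTRODUCTION

An adaptive filter for a hidden Markov model (HMM) learns the model parameters while it estimates the state. Its analysis is difficult because each update depends, through the filter and its derivative, on all earlier observations and estimates.

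Following the RPE scheme of [2], Ford and Moore [1] introduced three recursions with diagonal gain. Their main result [1, Lemmas 6 and 7] asserts almost sure (a.s.) convergence to the set where the mean update vanishes, at rate $k^{-1/2}$ if the gain decays as $1/k$. Their proof exhibits a Lyapunov function and appeals to Ljung's ODE theory [3]. Exponential stability of the filter is assumed, confinement of the estimates is regarded as implicit, and the other regularity conditions are not checked.

The closest later analysis is that of LeGland and Mevel [4], [5], for recursive maximum likelihood and conditional least squares. Related results are due to Krishnamurthy and Yin [6] and to Tadić [7], who also obtains convergence to a single point for likelihood recursions. The established route has three stages. One proves stability of the differentiated filter (see also [8]), then geometric ergodicity of the joint process of state, observation, filter and derivative, and then applies stochastic approximation theory through a Poisson equation or an ODE limit [9], [10].

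The contribution here is to replace these stages by three short arguments.

1. Taylor's formula turns forgetting for the filter into forgetting for its derivatives. The differentiated recursion is never analyzed.
2. Conditioning on the past shows that the sum $S_k$ of the gradient errors is of order $\sqrt k$. Only the finite hidden chain has to mix.
3. The point $\theta_k+P_kS_k$ performs gradient descent with summable errors. This one identity gives both convergence and the rate.

The tools are classical. The first step is an interpolation inequality of Landau–Kolmogorov type, and the second is McLeish's mixingale decomposition [11]. The third is a perturbed state argument [10]; a recent use of such auxiliary iterates is [12]. What is offered is their combination, and in particular the use of interpolation along a time-varying parameter path.

Our statements carry two qualifications absent from the wording of [1]. Convergence is asserted on the event that the estimates are bounded, a condition of the kind that [3] and [7] also need. The square root rate is asserted in probability and under a curvature condition. We prove that the unqualified statements are false.

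Section II specifies the model and recursions. Section III bounds the gradient errors, and Section IV proves the theorem. Section V contains the counterexamples, on which the proof does not depend. Section VI concludes.

## II. PROBLEM FORMULATION

This section fixes the signal model and writes the three schemes in a common form.

### A. Signal Model and Filter

Let $X_k$, $k\ge1$, be a Markov chain on $\{1,\dots,N\}$ with any initial law. Its transition matrix $A$ is irreducible and aperiodic. Thus $A^m$ has positive entries for some $m\ge1$, and the rows of $A^r$ converge geometrically to $\pi'$. We observe

$$y_k=\theta_\circ^{(X_k)}+w_k,$$

where the $w_k$ are i.i.d. $N(0,\sigma^2)$ and independent of the chain. Let $\mathcal F_k=\sigma(X_i,w_i:i\le k)$, which is trivial for $k\le0$, and write $E_k=E[\,\cdot\mid\mathcal F_k]$.

Let $B(y,\theta)$ be diagonal with entries $\exp(-(y-\theta^{(l)})^2/2\sigma^2)$. Starting from a fixed probability vector $p_1=\nu$, the adaptive filter is

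$$q_k=F(y_k,\theta_{k-1},p_k),\qquad p_{k+1}=A'q_k,\qquad F(y,\theta,p)=\frac{B(y,\theta)p}{\mathbf 1'B(y,\theta)p}.\tag{2.1}$$

### B. The RPE Schemes

The schemes (4.3), (4.4) and (4.11) of [1] use, respectively, the losses

$$\phi(y,\theta,p,q)=\tfrac12(y-\theta'p)^2,\qquad \tfrac12\sum_l p^{(l)}(y-\theta^{(l)})^2,\qquad \tfrac12\sum_l q^{(l)}(y-\theta^{(l)})^2.\tag{2.2}$$

We allow $\phi$ to be any polynomial of degree at most two in $y$. With subscripts denoting Jacobians at $(y_k,\theta_{k-1},p_k,q_k)$, the on-line gradient is given by $\dot p_1=0$ and

$$\dot q_k=F_\theta+F_p\dot p_k,\qquad \dot p_{k+1}=A'\dot q_k,\qquad g_k'=\phi_\theta+\phi_p\dot p_k+\phi_q\dot q_k.\tag{2.3}$$

The estimates are updated by

$$\theta_k=\theta_{k-1}-P_kg_k,\qquad P_k^{-1}=P_{k-1}^{-1}+\operatorname{diag}(d_k).\tag{2.4}$$

Here $\theta_0$ and the positive diagonal matrix $P_0$ are deterministic. The weight $d_k$ is $p_k$ in the two prediction schemes, $q_k$ in the *a posteriori* scheme, and $\pi$ in the simplified variants of [1]. Any loss may be paired with any of these weights.

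The displayed formulas were missing from our copy of [1], so these recursions and the exponent $1/2$ are our reconstruction from its text. We use the full derivative in (2.3), as the Lyapunov argument of [1] requires.

### C. Windowed Losses

Let $t=(t_0,t_1,\dots)$ be a sequence in $\mathbb R^N$ and let $1\le r\le k$. Restart (2.1) from $p_{k-r+1}=\nu$, run it with $t_i$ in place of $\theta_i$, and put

$$\ell_{k,r}(t)=\phi(y_k,t_{k-1},p_k,q_k).$$

A single vector in place of $t$ denotes the constant sequence. We differentiate with respect to a *common shift* of the whole sequence:

$$\nabla^j\ell_{k,r}(t)=\nabla_u^j\,\ell_{k,r}(t_0+u,t_1+u,\dots)\big|_{u=0}.$$

The chain rule for this derivative is exactly (2.3). Hence

$$g_k=\nabla\ell_{k,k}(\theta_0,\theta_1,\dots).\tag{2.5}$$

Thus $g_k$ is an exact derivative even though the parameter is moving.

## III. FORGETTING AND AVERAGING

In this section all parameter sequences lie in a fixed ball $\{|\theta|\le L\}$, and $\alpha\ge2$ is arbitrary. The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They depend on the model, $\phi$, $L$ and $\alpha$, but not on time indices.

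### A. The Filter

Call a block of $m$ consecutive times *quiet* if $|w_i|\le1$ throughout it. Disjoint blocks are quiet independently, with the same positive probability. The next lemma is the usual contraction argument for nonnegative matrices [13], [5].

**Lemma 1:** There is $\varepsilon=\varepsilon(L)\in(0,1)$ with the following properties.

1. If a quiet block ends at time $i>m$, all entries of $q_i$ and $p_{i+1}$ are at least $\varepsilon$.
2. Suppose two filters use the same observations and parameters after time $s$, and $(s,k]$ contains $G$ disjoint quiet blocks. Then their vectors $q_k$ differ by at most $(1-\varepsilon)^G$ in each entry.

*Proof:* The vector $q_i$ is proportional to $M_iq_{i-1}$, where $M_i=B(y_i,t_{i-1})A'$ has column sums in $(0,1]$. On a quiet block the diagonal of $B$ is bounded below. Since $A^m>0$, the product of the $M_i$ over the block has entries in $[\varepsilon,1]$ for some $\varepsilon>0$. This proves part 1 for $q_i$. As $A$ has no zero column, it follows for $p_{i+1}$ after decreasing $\varepsilon$.

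For part 2, start with a unit row vector $a$ and with $b=\mathbf 1'$. Multiply both on the right by $M_k,M_{k-1},\dots,M_{s+1}$ in turn. Multiplication by a matrix $M$ replaces the ratios $a^{(l)}/b^{(l)}$ by weighted averages of them:

$$\frac{(aM)^{(n)}}{(bM)^{(n)}}=\sum_l\frac{b^{(l)}M^{(ln)}}{(bM)^{(n)}}\,\frac{a^{(l)}}{b^{(l)}}.$$

So the spread of the ratios, initially at most one, never increases. If $M$ is the product over a quiet block, weight $l$ is at least $\varepsilon b^{(l)}/(b\mathbf 1)$ for every $n$, and the spread shrinks by the factor $1-\varepsilon$. At the end, the selected entry of $q_k$ is $aq_s/bq_s$. Whatever $q_s$ is, this is an average of the final ratios. ∎

### B. Derivatives by Interpolation

Put $Y_{k,r}=\sum_{i=k-r+1}^k(1+|y_i|)$, so that $\|Y_{k,r}^5\|_\alpha\le Cr^5$.

**Lemma 2:** For possibly random sequences $t,\tilde t$ in the ball and $1\le r\le s\le k$,

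$$|\nabla^j\ell_{k,r}(t)|\le CY_{k,r}^5\qquad(0\le j\le3),\tag{3.1}$$

$$|\nabla^j\ell_{k,r}(t)-\nabla^j\ell_{k,r}(\tilde t)|\le CY_{k,r}^5\max_{k-r\le i<k}|t_i-\tilde t_i|\qquad(0\le j\le1),\tag{3.2}$$

$$\|\nabla^j\ell_{k,s}(t)-\nabla^j\ell_{k,r}(t)\|_\alpha\le C\rho^r\qquad(0\le j\le2).\tag{3.3}$$

*Proof:* Expand the filter over state paths $x$ in the window. Each entry of $q_k$ has the form

$$\frac{\sum_xc_xe^{\Phi_x}}{\sum_x\bar c_xe^{\Phi_x}},\qquad \Phi_x=-\frac1{2\sigma^2}\sum_{i=k-r+1}^k\big(y_i-t_{i-1}^{(x_i)}\big)^2,$$

where $0\le c_x\le\bar c_x$ do not depend on $t$. The same holds for $p_k$, without the term $i=k$.

Differentiate in $t$ along any directions $v$ with $\max_i|v_i|\le1$. Every derivative of $\Phi_x$ of positive order is bounded by $CY_{k,r}$. A derivative of order $j\le3$ of either sum is therefore bounded by $CY_{k,r}^j$ times the denominator, and that of the ratio by $CY_{k,r}^j$. Since $\phi$ is at most quadratic in $y$, all such derivatives of $\ell_{k,r}$ are bounded by $CY_{k,r}^5$. This gives (3.1) and, by the mean value theorem, (3.2).

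For $r<k$ and $|u|\le1$, let $f(u)=\ell_{k,r+1}(t+u)-\ell_{k,r}(t+u)$. The two filters involved process the same last $r$ observations. Lemma 1, with radius $L+1$, gives

$$\sup|f|\le C(1+y_k^2)(1-\varepsilon)^G,$$

where $G$ counts the quiet blocks among $\lfloor(r-2)_+/m\rfloor$ fixed disjoint blocks in $(k-r+1,k-1]$. Since $G$ is binomial, the Cauchy–Schwarz inequality gives $\|\sup|f|\|_\alpha\le C\gamma^{3r}$ for some $\gamma\in(0,1)$.

On the ball $|u|\le h\le1$, the quadratic Taylor polynomial of $f$ at $0$ is bounded by $\sup|f|+Ch^3\sup|\nabla^3f|$. Rescale to the unit ball. All norms on polynomials of degree at most two are equivalent, so

$$|\nabla^jf(0)|\le C\big(h^{-2}\sup|f|+h\sup|\nabla^3f|\big),\qquad j\le2.$$

Taking $h=\gamma^r$ and using (3.1) with radius $L+1$, we get $\|\nabla^jf(0)\|_\alpha\le Cr^5\gamma^r$. Summing over window lengths from $r$ to $s-1$ proves (3.3). ∎

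Taking $r=1$ in (3.1) and (3.3) shows that $\|\nabla^j\ell_{k,k}(t)\|_\alpha\le C$ for $j\le2$.

The lemma also constructs the limiting cost. Let $V_r(\theta)$ be the mean of $\ell_{k,r}(\theta)$ when the chain is stationary. It does not depend on $k$, and (3.1) permits differentiation under the expectation. By (3.3), there is $V\in C^2(\mathbb R^N)$ such that, on each ball,

$$|\nabla^jV_r-\nabla^jV|\le C\rho^r,\qquad j\le2.\tag{3.4}$$

For any initial law and fixed $r$, $E\nabla^j\ell_{k,r}(\theta)\to\nabla^jV_r(\theta)$. Hence (3.3) gives $E\nabla^j\ell_{k,k}(\theta)\to\nabla^jV(\theta)$. The set on which the limiting mean update vanishes is therefore

$$D=\{\theta:\nabla V(\theta)=0\}.$$

### C. Accumulated Errors

**Lemma 3:** Let $t_k$ be $\mathcal F_k$-measurable, with $|t_k|\le L$ and $\|t_k-t_{k-1}\|_\alpha\le c_\alpha/k$ for every $\alpha\ge2$. Fix $j\in\{0,1\}$ and put $e_k=\nabla^j\ell_{k,k}(t)-\nabla^jV(t_{k-1})$. Then

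$$\Big\|\sum_{k=1}^ne_k\Big\|_\alpha\le C\sqrt n,$$

where $C$ depends on $t$ only through $L$ and the family $(c_\alpha)$.

*Proof:* Let $r\ge1$ and $i=k-2r\ge1$. The total movement of $t$ between times $i$ and $k$ has $L^{2\alpha}$ norm at most $Cr/i$. We make three comparisons in $L^\alpha$.

- By (3.3), (3.2) and Cauchy–Schwarz, $\nabla^j\ell_{k,k}(t)$ is within $C(\rho^r+r^6/i)$ of the frozen quantity $\nabla^j\ell_{k,r}(t_i)$.
- Given $\mathcal F_i$, the vector $t_i$ is fixed and the law of $X_{k-r+1}$ is within $C\rho^r$ of $\pi$. By (3.1), $E_i\nabla^j\ell_{k,r}(t_i)$ is within $Cr^5\rho^r$ of $\nabla^jV_r(t_i)$.
- By (3.4) and $V\in C^2$, $\nabla^jV_r(t_i)$ is within $C(\rho^r+r/i)$ of $\nabla^jV(t_{k-1})$.

Note that $k\le3ri$ and that conditioning contracts $L^\alpha$. Taking $r=\lfloor s/2\rfloor$ and enlarging $\rho$, we obtain

$$\|E_{k-s}e_k\|_\alpha\le C(\rho^s+s^7/k),\qquad s\ge0.\tag{3.5}$$

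In the excluded cases $r=0$ and $2r\ge k$, this follows from $\|e_k\|_\alpha\le C$.

Now write

$$e_k=\sum_{s=0}^{J-1}\big(E_{k-s}e_k-E_{k-s-1}e_k\big)+E_{k-J}e_k.$$

For fixed $s$, the bracketed terms are martingale differences in $k$. For martingale differences $\Delta_k$ and $\alpha\ge2$, Burkholder's inequality [14, Theorem 2.10], together with Minkowski's, gives $\|\sum\Delta_k\|_\alpha\le C(\sum\|\Delta_k\|_\alpha^2)^{1/2}$. By (3.5),

$$\Big\|\sum_{k=1}^ne_k\Big\|_\alpha\le C\sum_{s<J}\big(\rho^s\sqrt n+s^7\big)+C\big(n\rho^J+J^7(1+\log n)\big).$$

Take $J=\lceil n^{1/16}\rceil$. ∎

## IV. CONVERGENCE OF THE RECURSIVE PREDICTION ALGORITHMS

We now treat all the schemes of Section II together. Let $\Lambda=\{\sup_k|\theta_k|<\infty\}$. In this section, $K$ and the constants in pathwise $O(\cdot)$ bounds are finite but may be random.

### A. Almost Sure Convergence

**Theorem 1:** For the model and recursions of Section II, the following hold a.s. on $\Lambda$. The gain satisfies $P_k=O(1/k)$, the sequence $V(\theta_k)$ converges, and

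$$\nabla V(\theta_k)\to0,\qquad \operatorname{dist}(\theta_k,D)\to0.$$

*Proof:* By the strong law of large numbers, a positive fraction of consecutive disjoint blocks are quiet. Part 1 of Lemma 1 then gives $P_k=O(1/k)$ a.s. on $\Lambda$; for $d_k=\pi$ this is immediate. Also $P_k\ge cI/k$ for some $c>0$, because the entries of $d_k$ are at most one.

For an integer $L\ge|\theta_0|$, let $\tau$ be the first $k$ at which $|\theta_k|>L$ or $k|P_k|>L$. As $L$ grows, the events $\{\tau=\infty\}$ increase to $\Lambda$ up to a null set. So we may fix $L$.

The sequence $t_k=\theta_{\min(k,\tau-1)}$ is adapted and lies in the ball. By (2.5), $|t_k-t_{k-1}|\le(L/k)|\nabla\ell_{k,k}(t)|$. Thus Lemma 3 applies to

$$S_k=\sum_{i=1}^k\big(\nabla\ell_{i,i}(t)-\nabla V(t_{i-1})\big).$$

With Markov's inequality and the Borel–Cantelli lemma, it gives

$$\|S_k\|_\alpha\le C\sqrt k,\qquad S_k=O(k^{1/2+\delta})\ \text{ a.s. for every }\delta>0.\tag{4.1}$$

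Work on $\{\tau=\infty\}$, where $S_k-S_{k-1}=g_k-\nabla V(\theta_{k-1})$, and set

$$z_k=\theta_k+P_kS_k.$$

Then $z_k-\theta_k\to0$, so $z_k$ is bounded. Substituting (2.4) cancels $g_k$ and leaves

$$z_k=z_{k-1}-P_k\nabla V(z_{k-1})+\eta_k,\tag{4.2}$$

where

$$\eta_k=P_k\big[\nabla V(z_{k-1})-\nabla V(\theta_{k-1})\big]+(P_k-P_{k-1})S_{k-1}.$$

Now $\nabla V$ is Lipschitz on balls, and $P_k-P_{k-1}=-P_k\operatorname{diag}(d_k)P_{k-1}$. Therefore

$$|\eta_k|\le K|P_{k-1}|^2|S_{k-1}|=O(k^{-4/3}).\tag{4.3}$$

In particular, $z_k-z_{k-1}=O(1/k)$. With $a_k=|\nabla V(z_k)|^2$, Taylor's formula gives

$$V(z_k)\le V(z_{k-1})-\frac ck\,a_{k-1}+O(k^{-4/3}).\tag{4.4}$$

The errors are summable and $V(z_k)$ is bounded. Hence $V(z_k)$ converges and $\sum a_k/k<\infty$. Moreover, $|a_k^2-a_{k-1}^2|\le K(a_k+a_{k-1})/k$ is summable, so $a_k$ converges. Its limit must be zero. The conclusions pass to $\theta_k$ because $\theta_k$ is bounded and $z_k-\theta_k\to0$. ∎

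### B. Rate of Convergence

Let $\theta_*\in D$ have positive definite Hessian $H=\nabla^2V(\theta_*)$. Put $R=\operatorname{diag}(\lim_kEd_k)$, computed with the filter frozen at $\theta_*$. This limit exists by Section III-B, applied with $\phi$ equal to an entry of $d_k$, and its entries are positive by Lemma 1. Let $\lambda>0$ be the least eigenvalue of $R^{-1}H$. Let $\Lambda_*$ be the event that the estimates are bounded and have $\theta_*$ as a limit point.

**Theorem 2:** Almost surely on $\Lambda_*$, $|\theta_k-\theta_*|=O(k^{-\mu})$ for every $0<\mu<\min(\lambda,1/2)$. If $\lambda>1/2$, then $\sqrt k\,|\theta_k-\theta_*|\,1_{\Lambda_*}$ is bounded in probability.

*Proof:* Work on $\Lambda_*\cap\{\tau=\infty\}$. The bounded sequence $z_k$ has steps tending to zero, so its limit set is connected. That set lies in $D$, where $\theta_*$ is isolated. Hence $z_k$ and $\theta_k$ tend to $\theta_*$. Lemma 3, with $j=0$ and $\phi$ an entry of $d_k$, and the Borel–Cantelli lemma then give $kP_k\to R^{-1}$ a.s.

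With $x_k=z_k-\theta_*$, equation (4.2) becomes

$$x_k=\Big(I-\frac{R^{-1}H+o(1)}k\Big)x_{k-1}+\eta_k.$$

The matrix $R^{-1}H$ is self-adjoint for the inner product with norm $|x|_R=(x'Rx)^{1/2}$. For $0<\mu<\lambda$ and all large $k$, it follows that

$$|x_k|_R\le(1-\mu/k)|x_{k-1}|_R+|\eta_k|_R.$$

Iterating and using (4.3), we get

$$|\theta_k-\theta_*|\le K\Big[k^{-\mu}+k^{-\mu}\sum_{1\le i<k}i^{\mu-2}|S_i|+\frac{|S_k|}k\Big].$$

If $\mu<1/2$, the bracket is a.s. $O(k^{-\mu})$ by (4.1). If $\lambda>1/2$, choose $\mu\in(1/2,\lambda)$. The bracket then has expectation $O(k^{-1/2})$, again by (4.1). Since $K$ is a.s. finite and does not depend on $k$, this gives boundedness in probability on $\Lambda_*\cap\{\tau=\infty\}$. Finally, let $L\to\infty$. ∎

*Remarks:*

1. For an irreducible chain, aperiodicity follows from the filter stability assumed in [1]. Indeed, when all levels in $\theta$ are equal, the filter is the map $p\mapsto A'p$.
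2. The assumption on $A$ is used only for geometric mixing of the chain, forgetting of the filter, and positivity of the average weights $d_k$.
3. Theorem 1 imposes no condition on the structure of $D$. It does not assert that the limit is $\theta_\circ$.
4. The square root rate cannot hold almost surely. For $N=1$, each scheme computes a regularized sample mean, which obeys the law of the iterated logarithm.

## V. COUNTEREXAMPLES

This section shows that neither qualification can be deleted. In both examples $N=2$, $\sigma=1$ and $\theta_\circ=(1,-1)'$, and the chain and the filter start from $\pi$.

### A. Excitation Does Not Give the Square Root Rate

Take the first loss in (2.2), with $d_k=p_k$, $P_0=(2/n)I$ and

$$A=\frac12\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix}.$$

**Lemma 4:** There are $\beta>0$, $\theta_0$ and $n$ for which $P_k$ is of order $1/k$, $\theta_\circ$ is a nondegenerate minimum of $V$, and, with probability at least $1/2$,

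$$\theta_k\to\theta_\circ\quad\text{and}\quad\liminf_k k^{1/4}|\theta_k-\theta_\circ|>0.$$

*Proof:* At $\theta_\circ$, the predictor $\theta'p_k$ is the conditional mean of $y_k$ given the past observations. Hence $\nabla V(\theta_\circ)=0$ and $H=\nabla^2V(\theta_\circ)=\lim E\psi_k\psi_k'$. Here $\psi_k=p_k+\nabla s_k$ is the gradient of the predictor, and $s_k=p_k^{(1)}-p_k^{(2)}$ satisfies

$$s_{k+1}=\beta\tanh\Big(\tfrac14\big[(y_k-\theta^{(2)})^2-(y_k-\theta^{(1)})^2\big]+\operatorname{artanh}s_k\Big).$$

So $|s_k|\le\beta$ for any parameter sequence. At $\theta_\circ$,

$$\nabla s_{k+1}=\beta\operatorname{sech}^2(y_k+\operatorname{artanh}s_k)\Big[\tfrac12(y_k-1,\,-y_k-1)'+\frac{\nabla s_k}{1-s_k^2}\Big].$$

For small $\beta$, induction gives $\nabla s_k=O(\beta)$ uniformly in $k$ and the observations. Thus

$$\psi_{k+1}^{(1)}+\psi_{k+1}^{(2)}=1+O(\beta),\qquad \psi_{k+1}^{(1)}-\psi_{k+1}^{(2)}=\beta(\tanh y_k+y_k\operatorname{sech}^2y_k)+O(\beta^2).$$

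The law of $y_k$ is symmetric and does not depend on $\beta$. In the basis $v_1=(1,1)'/\sqrt2$, $v_2=(1,-1)'/\sqrt2$, we therefore have

$$2H=\begin{pmatrix}1+O(\beta)&O(\beta^2)\\O(\beta^2)&c\beta^2+O(\beta^3)\end{pmatrix},\qquad c>0.$$

Also $(n+k)P_k=2I+O(\beta)$, uniformly in $n$ and $k$.

Fix $\beta$ small, and then a small closed ball $U$ about $\theta_\circ$, such that $\nabla^2V>0$ on $U$ and

$$(n+k)P_k\nabla V(z)=\Gamma_k(z)(z-\theta_\circ),\qquad z\in U,$$

with $\Gamma_k(z)$ entrywise within $1/8$ of $\operatorname{diag}(1,0)$ in this basis. Choose $\theta_0=\theta_\circ+\delta v_2\in U$, with $\delta>0$ and $V(\theta_0)<\min_{\partial U}V$.

Define $S_k$ and $z_k$ as in Theorem 1, with $\tau$ now the first exit of $\theta_k$ from $U$. The constants in Lemma 3 do not depend on $n$, so

$$E\sup_k\big(k^{-2/3}|S_k|\big)^{12}\le C\sum_k k^{-2}.$$

Hence, with probability at least $1/2$, $|S_k|\le Ck^{2/3}$ for all $k$, with $C$ independent of $n$. Identity (4.2) holds for $k\le\tau$. On this event and for such $k$, the calculations in (4.3) and (4.4) give

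$$|z_k-\theta_k|\le C(n+k)^{-1/3},\qquad|\eta_k|\le C(n+k)^{-4/3},\qquad V(z_k)\le V(\theta_0)+Cn^{-1/3}.$$

The steps of $z_k$ are at most $C/n$. For large $n$, the last bound therefore keeps $z_k$ inside $U$, at a fixed distance from $\partial U$. The first bound then forces $\tau=\infty$, and Theorem 1 gives $\theta_k\to\theta_\circ$.

Put $\xi_k=|v_2'(z_k-\theta_\circ)|-|v_1'(z_k-\theta_\circ)|$. The bound on $\Gamma_k$ and (4.2) give

$$\xi_k\ge\Big(1-\frac1{4(n+k)}\Big)\xi_{k-1}-2|\eta_k|.$$

The product $\Pi_k$ of the first $k$ bracketed factors is comparable to $(n/(n+k))^{1/4}$. Consequently,

$$\xi_k\ge\Pi_k\Big(\delta-2\sum_{i\ge1}|\eta_i|/\Pi_i\Big)\ge\Pi_k(\delta-Cn^{-1/3}).$$

Take $n$ large and recall that $z_k-\theta_k=O(k^{-1/3})$. ∎

Since $H>0$, both $\operatorname{dist}(\theta_k,D)$ and $|\nabla V(\theta_k)|$ decay just as slowly on this event.

### B. Boundedness Is Not Automatic

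Let both rows of $A$ equal $(1/3,2/3)$. Take the third loss in (2.2), with $P_0=I/n$ and either $d_k=q_k$ or $d_k=\pi$.

**Lemma 5:** There are $\theta_0$ and $n$ such that, with probability at least $1/2$, $\operatorname{dist}(\theta_k,D)\ge1$ for all $k$.

*Proof:* Here $p_k=\pi$, $\dot p_k=0$, and the $y_k$ are i.i.d. with mean $-1/3$. Write $\theta=(a,b)'$ and

$$u=(b-a)\Big(y-\frac{a+b}2\Big),\qquad s(u)=\frac{2e^u}{1+2e^u},\qquad\omega(u)=\frac{d}{du}\big(us(u)\big).$$

Then $q^{(2)}=s(u)$ and $\phi=\frac12(y-a)^2-us(u)$. The recursion is

$$a_k=a_{k-1}+P_k^{(11)}\chi,\qquad b_k=b_{k-1}\big(1+P_k^{(22)}\zeta\big),$$

where $\chi=(y-a)(1-\omega(u))$ and $\zeta=-(1-y/b)\omega(u)$ are evaluated at $(y_k,\theta_{k-1})$. Note that $|\omega(u)|\le C\min(1,(1+|u|)e^u)$.

Let $b\to\infty$, uniformly over $|a|\le4$. Dominated convergence gives $E\chi+a\to-1/3$, $E\chi^2\le C$ and $Eq^{(1)}\to1$. Under either mixture component $y\sim N(\pm1,1)$, the density of $u$ is

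$$\kappa\exp\Big(-u\,\frac{a+b\mp2}{2(b-a)}-\frac{u^2}{2(b-a)^2}\Big),$$

where $\kappa>0$ does not depend on $u$. The exponential tends to $e^{-u/2}$ and is eventually at most $e^{-u/2+|u|/4}$. For fixed $u$, $1-y/b\to1/2$, and $|1-y/b|\le C(1+|u|)$. Thus, under that component, $(E|\zeta|+E\zeta^2)/\kappa$ is bounded and

$$\frac{E\zeta}\kappa\to-\frac12\int\omega(u)e^{-u/2}\,du=-\frac14\int u\,s(u)e^{-u/2}\,du>0.$$

The sign holds because $s(u)e^{-u/2}$ is positive and symmetric about $-\log2$.

For large $b$ we also have $\zeta\ge-C$. This is clear when $|y|\le b$. When $y>b$, $\zeta$ is positive. When $y<-b$, we have $u\le y$, and so $|\zeta|\le C(1+|u|)^2e^u$.

We can therefore fix $b_*>1$ such that, for $|a|\le4$ and $b\ge b_*-1$,

$$0<E|\zeta|+2E\zeta^2\le CE\zeta,\qquad\zeta\ge-C,\qquad E\chi^2\le C,\qquad Ed^{(1)}\ge\tfrac13,$$

and $aE\chi\le0$ if $|a|\ge2$. In this region $\partial_bV=-bE\zeta<0$. So the strip $U=\{|a|<3,\ b>b_*\}$ is at distance at least one from $D$.

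Suppose $\theta_{k-1}\in U$, and write $P_{k-1}=\operatorname{diag}(\gamma_1,\gamma_2)$. Then $\gamma_l\le1/n\le1$, and the next decrement of $\gamma_l$ lies between $d_k^{(l)}\gamma_l^2/2$ and $\gamma_l^2$. For large $n$ we have $P_k^{(22)}\zeta\ge-1/2$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,

$$E_{k-1}[b_{k-1}/b_k]\le1-\gamma_2E\zeta+\gamma_2^2\big(E|\zeta|+2E\zeta^2\big)\le1.$$

Let $h(a)=(|a|-2)_+^2$, whose derivative is 2-Lipschitz. The sign condition on $E\chi$ gives, with $C_1$ independent of $n$,

$$E_{k-1}h(a_k)\le h(a_{k-1})+C_1\gamma_1^2.$$

Also $E_{k-1}P_k^{(11)}\le\gamma_1-\gamma_1^2/6$. It follows that

$$W_k=h(a_k)+6C_1P_k^{(11)}+b_*/b_k,$$

stopped at the first exit from $U$, is a nonnegative supermartingale. At an exit, $W_k\ge1$. With $\theta_0=(0,4b_*)'$ and $n\ge24C_1$, we have $W_0\le1/2$. By optional stopping, the probability of ever leaving $U$ is at most $1/2$. ∎

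*Remarks:*

1. By Theorem 1, almost every path that remains in the strip is unbounded. With $d_k=\pi$, this happens even though the gain is of order $1/k$.
2. Lemma 5 concerns the *a posteriori* scheme. We do not decide whether boundedness is automatic for either prediction scheme.

## VI. CONCLUSIONS

For irreducible aperiodic chains in Gaussian noise, bounded trajectories of the three RPE schemes of [1] converge a.s. to the stationary set of their cost. The square root rate holds in probability at nondegenerate minima with $\lambda>1/2$. Neither boundedness nor the eigenvalue condition can be dropped in general.

The simplification comes from reading the on-line gradient as the derivative of the loss under a common shift of all past estimates. Forgetting for the filter then passes to the gradient by Taylor's formula, and one change of variable reduces the recursion to gradient descent with summable errors.
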